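\documentclass[11pt,reqno]{amsart}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,mathtools}
\usepackage[shortlabels]{enumitem}
\usepackage{hyperref}

\DeclarePairedDelimiter\abs{\lvert}{\rvert}
\DeclarePairedDelimiter\norm{\lVert}{\rVert}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\setlist[description]{font=\normalfont\itshape,labelindent=2em}

\begin{document}

\title{The high-indices theorem for noncommuting exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
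Wang, Lee, and Lim extended summation by Abelian means to series of $d\times d$ matrices. Their weights are $e^{-P_kx}$, with positive definite exponents $P_k$ that increase without bound in Loewner order and need not commute. We determine which of these methods sum a divergent series. They are exactly those in which two consecutive exponents come arbitrarily close, in a scale-invariant sense, to sharing an eigenvector for the same arbitrarily large eigenvalue. For $d=1$ this is the high-indices theorem of Hardy and Littlewood together with Rudin's converse. The Loewner gap condition $P_{k+1}\succeq qP_k$, $q>1$, is sufficient but not necessary for every summable series to converge. Under that condition we show that the best constant bounding the partial sums by the Abelian means is $\sqrt d\,\exp\bigl(\Theta(1/(q-1))\bigr)$ as $q\to1$, uniformly in $d$. The same method extends Littlewood's $O$-Tauberian theorem to noncommuting exponents whose smallest eigenvalues tend to infinity.
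\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

The Grandi series $1-1+1-\dotsb$ acquires the value $1/2$ if we multiply its $k$th term by $e^{-kx}$, add, and let $x\to0^+$. With $e^{-2^kx}$ in place of $e^{-kx}$, the limit no longer exists. This is no fault of the Grandi series. Given exponents $0<p_0<p_1<\dotsb$ tending to infinity, the \emph{Abelian mean}
\[
\lim_{x\to0^+}\sum_{k=0}^\infty a_ke^{-p_kx}
\]
cannot exist for any divergent series if the exponents have Hadamard gaps,
\begin{equation}\label{eq:hadamard}
p_{k+1}\ge qp_k\quad\text{for some } q>1 \text{ and all } k.
\end{equation}
This is the \emph{high-indices theorem} of Hardy and Littlewood \cite{HL}; see also Ingham \cite{Ingham}. Rudin \cite{Rudin} showed that whenever \eqref{eq:hadamard} fails, some divergent series does have an Abelian mean. So for scalars we know exactly which of these methods sum anything new.

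Wang, Lee, and Lim \cite[Section~4.1]{WLL} introduced the matrix version
\[
\lim_{x\to0^+}\sum_{k=0}^\infty A_ke^{-P_kx},\qquad 0\prec P_0\prec P_1\prec\dotsb,\qquad \norm{P_k}\to\infty,
\]
with $A_k,P_k\in\mathbb{C}^{d\times d}$. They studied the passage from convergence to summability. We ask the opposite question: \emph{for which exponents does this method sum a divergent series?}

If the $P_k$ commute, a unitary change of basis splits the method into $d$ scalar ones. If they do not, then \eqref{eq:hadamard} has several plausible readings, and none of them is the answer:
\begin{description}
\item[eigenvalues] Hadamard gaps in the sequence of $j$th eigenvalues, for every $j$, do not prevent the method from summing a divergent series;
\item[logarithms] nor does $\log P_{k+1}\succeq\log P_k+\gamma I$, however large $\gamma$ is;
\item[Loewner order] $P_{k+1}\succeq qP_k$ with $q>1$ does prevent it, but is not a necessary condition.
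\end{description}
We give an overview of our results.

\subsection*{Qualitative: when summability implies convergence}

The matrix $M_k(\lambda)=(P_k-\lambda I)(P_k+\lambda I)^{-1}$ measures how far a vector is from being an eigenvector of $P_k$ with eigenvalue $\lambda$. Theorem~\ref{thm:main} says that the method sums a divergent series if and only if
\[
\liminf_{\lambda\to\infty}\;\inf_k\;\min_{\norm v=1}\;\max\bigl\{\norm{M_k(\lambda)v},\norm{M_{k+1}(\lambda)v}\bigr\}=0.
\]
Otherwise every summable series converges to its Abelian mean, with no condition on the size of its terms. It is perhaps surprising that the criterion involves only two consecutive exponents. Even with a Loewner gap, the same number may be an eigenvalue of $d$ different exponents, and one might expect all $d$ terms to be able to cancel.

Without a gap, convergence requires a condition on the terms. Theorem~\ref{thm:littlewood} shows that $\norm{A_k}=O(\gamma_k)$ suffices if $P_{k-1}\preceq(1-\gamma_k)P_k$, $\gamma_k\to0$, and the smallest eigenvalue of $P_k$ tends to infinity. For $d=1$ this is Littlewood's theorem \cite{Littlewood}.

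\subsection*{Quantitative: how large the partial sums can be}

Let $K(d,q)$ be the best constant in
\[
\sup_n\,\norm[\Big]{\sum_{k=0}^nA_k}\le K(d,q)\,\sup_{x>0}\,\norm[\Big]{\sum_{k=0}^\infty A_ke^{-P_kx}}
\]
over all exponents with $P_{k+1}\succeq qP_k$. Theorem~\ref{thm:sharp} gives
\[
4^{\lfloor1/(2q-2)\rfloor}\sqrt d\;\le\;K(d,q)\;\le\;e^{250q/(q-1)}\sqrt d .
\]
The lower bound comes from diagonal matrices. So noncommutativity does not change the growth in $d$, and as $q\to1$ it affects at most the constant in the exponent.

\subsection*{Earlier work and method}

We are not aware of an earlier Tauberian theorem for noncommuting exponents. For $d=1$, coefficient estimates for lacunary series are classical \cite{AB,Halasz}, and we claim no novelty for the dependence on $q$ in that case. Gap theorems with vector coefficients and scalar exponents appear in \cite{BKM}. There the gap condition is imposed on the set of all exponents, whereas the combined spectrum of our $P_k$ need not be separated at all.

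From Ingham's proof \cite{Ingham} we take the use of a peak function and the device of damping the series first. A peak function isolates a value of $\lambda$, but here it cannot isolate a term. The terms are separated instead by an energy inequality for monotone sequences of matrices (Section~\ref{sec:energy}). Independence of eigenvectors in a monotone family is a known phenomenon for differentiable families; see \cite{VM,Grieser}. We need a discrete version that tolerates approximate eigenvectors and singular increments. The way we then use it is modeled on the resolvent, or Hautus, test of control theory \cite{BZ,Miller}. No result from these works is needed in our proofs.

\section{Conventions and notations}\label{sec:notations}

We write $\norm{\,\cdot\,}$ for the Euclidean and spectral norms, $\norm{\,\cdot\,}_{\mathsf F}$ for the Frobenius norm, $\ip uv=v^*u$, and $\preceq$ for the Loewner order. Inversion reverses this order on positive definite matrices. Sums over $k$ start at $0$.

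\begin{definition}
An \emph{exponent sequence} is a sequence $P_\bullet$ in $\mathbb{C}^{d\times d}$ with $0\prec P_0\preceq P_1\preceq\dotsb$ and $\norm{P_k}\to\infty$. A series $\sum_kA_k$ is \emph{$(\mathsf A,P_\bullet)$-summable} to $S$ if $F(x)\coloneqq\sum_kA_ke^{-P_kx}$ converges for every $x>0$ and $F(x)\to S$ as $x\to0^+$.
\end{definition}

This is the definition in \cite{WLL}, except that we do not require the order to be strict. Let $t_1(k)\le\dots\le t_d(k)$ be the eigenvalues of $P_k$. By Weyl's monotonicity theorem \cite{Bhatia}, each $t_j(k)$ is nondecreasing in $k$. For $t,\lambda>0$ put
\begin{gather*}
h(t)\coloneqq\frac{2\sqrt t}{1+t}=\sech\bigl(\tfrac12\log t\bigr),\\
M_k(\lambda)\coloneqq I-2\lambda(P_k+\lambda I)^{-1},\qquad V_k(\lambda)\coloneqq h(P_k/\lambda),\qquad D_k(\lambda)\coloneqq M_{k+1}(\lambda)-M_k(\lambda).
\end{gather*}
We drop the argument $\lambda$ when it is fixed. The matrices $M_k$ and $V_k$ are Hermitian contractions, and
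\begin{equation}\label{eq:basic}
M_k^2+V_k^2=I,\qquad D_k\succeq0,\qquad \sum_kD_k\preceq2I.
\end{equation}

It is enough to work with vectors. For $y\in\mathbb{C}^d$ set
\[
a_k\coloneqq A_k^*y,\qquad s_n\coloneqq\sum_{k\le n}a_k,\qquad f(x)\coloneqq F(x)^*y=\sum_ke^{-P_kx}a_k.
\]
We call $a_\bullet$ \emph{tame} if the last series converges absolutely for every $x>0$ and $\norm f_\infty\coloneqq\sup_{x>0}\norm{f(x)}<\infty$. Absolute convergence makes $f$ continuous, and bounded on $[x_0,\infty)$ for each $x_0>0$. So boundedness follows if $f(0^+)$ exists. For $\kappa\in L^1(0,\infty)$ let
\[
\widehat\kappa(t)\coloneqq\int_0^\infty\kappa(x)e^{-tx}\,dx,\qquad f_\kappa(\lambda)\coloneqq\int_0^\infty f(x/\lambda)\kappa(x)\,dx.
\]
We will need two kernels. The first is $\kappa_0(x)=e^{-x}$, for which we write $\Phi\coloneqq f_{\kappa_0}$. The second is $\kappa_1(x)=4(1-x)e^{-x}$, which has $\widehat\kappa_1=h^2$ and $\norm{\kappa_1}_1=8/e<3$.

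\begin{lemma}\label{lem:transform}
Let $a_\bullet$ be tame. Then $\norm{f_\kappa(\lambda)}\le\norm\kappa_1\norm f_\infty$, and $f_\kappa(\lambda)=\sum_k\widehat\kappa(P_k/\lambda)a_k$ whenever this series converges absolutely. If $f(0^+)=s$, then $f_\kappa(\lambda)\to\widehat\kappa(0)s$ as $\lambda\to\infty$.
\end{lemma}
\begin{proof}
The bound is immediate and the limit follows by dominated convergence. For $\varepsilon>0$, the damped terms $e^{-\varepsilon P_k}a_k$ are absolutely summable, so
\[
\sum_k\widehat\kappa(P_k/\lambda)e^{-\varepsilon P_k}a_k=\int_0^\infty f(\varepsilon+x/\lambda)\kappa(x)\,dx.
\]
Let $\varepsilon\to0$, using dominated convergence on both sides.
\end{proof}

The next lemma compares a partial sum with $\Phi$, one eigenvector at a time.

\begin{lemma}\label{lem:tauber}
Let $a_\bullet$ be tame with $\sum_k\norm{V_k(\lambda)a_k}<\infty$. Then
\begin{equation}\label{eq:tauber}
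s_n-\Phi(\lambda)=\frac12\sum_{k\le n}(P_k/\lambda)^{1/2}V_ka_k-\frac12\sum_{k>n}(P_k/\lambda)^{-1/2}V_ka_k.
\end{equation}
Suppose $q\ge1$ and $P_{k+1}\succeq qP_k$ for all $k$, as is always true for $q=1$. If $P_nv=\lambda v$ and $\norm v=1$, then
\begin{equation}\label{eq:test}
\norm{(P_k/\lambda)^{1/2}v}\le q^{-(n-k)/2}\quad(k\le n),\qquad\norm{(P_k/\lambda)^{-1/2}v}\le q^{-(k-n)/2}\quad(k>n).
\end{equation}
\end{lemma}
\begin{proof}
We have $\widehat\kappa_0(t)=\frac12t^{-1/2}h(t)$ and $1-\widehat\kappa_0(t)=\frac12t^{1/2}h(t)$. Since $\norm{P_k^{-1/2}}\le\norm{P_0^{-1/2}}$, Lemma~\ref{lem:transform} applies to $\kappa_0$ and gives \eqref{eq:tauber}. For \eqref{eq:test}, use $P_k\preceq q^{k-n}P_n$ when $k\le n$ and $P_k^{-1}\preceq q^{n-k}P_n^{-1}$ when $k>n$.
\end{proof}

\section{Gaps between noncommuting exponents}\label{sec:gap}

In this section we define the gap, show that a method without one sums a divergent series, and compare it with the three conditions of Section~\ref{sec:intro}.

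\begin{definition}
The \emph{gap} of an exponent sequence is
\[
\delta(P_\bullet)\coloneqq\liminf_{\lambda\to\infty}\,\inf_k\delta_k(\lambda),\qquad\text{where}\quad\delta_k(\lambda)\coloneqq\min_{\norm v=1}\max\bigl\{\norm{M_k(\lambda)v},\norm{M_{k+1}(\lambda)v}\bigr\}.
\]
\end{definition}

For fixed $k$, $\delta_k(\lambda)\to1$ as $\lambda\to0$ or $\lambda\to\infty$, so the gap ignores any finite number of exponents. For $d=1$ it equals $\tanh(\frac14\log q)$ with $q=\liminf p_{k+1}/p_k$. The following is the analogue of Rudin's converse \cite{Rudin}.

\begin{proposition}[Methods without a gap]\label{prop:converse}
If $\delta(P_\bullet)=0$, then some divergent series with bounded partial sums is $(\mathsf A,P_\bullet)$-summable to $0$.
\end{proposition}
\begin{proof}
Let $t>\lambda$, $r=t/\lambda$, and $z=e^{-\lambda x}$ with $x\ge0$. Young's inequality gives $z\le z^r+1-1/r$. Hence $\abs{e^{-tx}-e^{-\lambda x}}\le2\abs{t-\lambda}/(t+\lambda)$, and by symmetry this holds for all $t,\lambda>0$. By the spectral theorem,
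\begin{equation}\label{eq:near}
\norm{e^{-P_kx}v-e^{-\lambda x}v}\le2\norm{M_k(\lambda)v}\qquad(x\ge0).
\end{equation}

Choose $\lambda_m\to\infty$, indices $k_m$, and unit vectors $v_m$ such that $\norm{M_k(\lambda_m)v_m}\le2^{-m}$ for $k=k_m$ and $k=k_m+1$. Then $k_m\to\infty$, so after passing to a subsequence we have $k_{m+1}\ge k_m+2$. Put $A_{k_m}=v_mv_m^*$, $A_{k_m+1}=-v_mv_m^*$, and $A_k=0$ otherwise. This series diverges and has bounded partial sums.

By \eqref{eq:near}, each term of the $m$th pair in $F(x)$ has norm at most $e^{-\lambda_mx}+2^{1-m}$, and the sum of the pair has norm at most $2^{2-m}$. So $F(x)$ converges for $x>0$. The sum of each pair vanishes at $x=0$, so $F(0^+)=0$ by dominated convergence.
\end{proof}

A positive gap forces Hadamard gaps in every unbounded sequence of ordered eigenvalues.

\begin{lemma}\label{lem:lacunary}
If $\lambda=t_j(k)$, then $t_j(k+1)\ge\bigl(1+2\delta_k(\lambda)^2\bigr)t_j(k)$.
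\end{lemma}
\begin{proof}
By counting dimensions, some unit vector $v$ lies both in the span of the eigenvectors of $P_k$ numbered $j,\dots,d$ and in the span of those of $P_{k+1}$ numbered $1,\dots,j$. Put $\eta=(t_j(k+1)-\lambda)/(t_j(k+1)+\lambda)$. Then
\[
\norm{M_kv}^2\le\ip{M_kv}v\le\ip{M_{k+1}v}v\le\eta.
\]
Since $z^2\le\eta-(1-\eta)z$ for $z\in[-1,\eta]$, we also have $\norm{M_{k+1}v}^2\le\eta-(1-\eta)\ip{M_{k+1}v}v\le\eta$. Thus $\delta_k(\lambda)^2\le\eta$, and $t_j(k+1)/\lambda=(1+\eta)/(1-\eta)\ge1+2\eta$.
\end{proof}

In the other direction, a Loewner gap gives a positive gap.

\begin{lemma}\label{lem:loewner}
Let $P_{k+1}\succeq qP_k$ with $q>1$, and put $c=(q-1)/(2q)$. Then for all $\lambda>0$,
\[
D_k\succeq cV_k^2,\qquad D_k\succeq cV_{k+1}^2,\qquad\delta_k(\lambda)\ge c/3.
\]
\end{lemma}
\begin{proof}
Let $m(t)=(t-1)/(t+1)$. For $t>0$,
\[
m(qt)-m(t)=\frac{2(q-1)t}{(1+t)(1+qt)}\ge c\,h(t)^2,\qquad m(t)-m(t/q)=\frac{2(1-1/q)t}{(1+t)(1+t/q)}\ge c\,h(t)^2.
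\]
As $m$ preserves the Loewner order, $M_{k+1}\succeq m(qP_k/\lambda)$ and $M_k\preceq m(P_{k+1}/(q\lambda))$. This proves the first two claims. If $v$ attains $\delta=\delta_k(\lambda)$, then $2\delta\ge\ip{D_kv}v\ge c(1-\delta^2)$, and so $3\delta\ge c$.
\end{proof}

Neither implication can be reversed, as we see with $2\times2$ matrices.

\begin{example}[Logarithmic gaps are not sufficient]
Let $e_1,e_2$ be the standard basis, $\theta_m=m^{-1/4}$, and $w_m=(\sin\theta_m,\cos\theta_m)^{\mathsf T}$. Take as exponents $X_1,Y_1,X_2,Y_2,\dots$, where
\[
X_m=e^{m^3}\exp(-m\,e_2e_2^*),\qquad Y_m=e^{m^3}\exp(m\,w_mw_m^*).
\]
The difference $Y_m-X_m$ is a positive combination of $w_mw_m^*$ and $e_2e_2^*$, so it is positive definite. Also $Y_m\preceq e^{m^3+m}I\prec e^{(m+1)^3-m-1}I\preceq X_{m+1}$. Hence the sequence is strictly increasing, and
\[
\log Y_m-\log X_m\succeq m(1-\cos\theta_m)I,\qquad\log X_{m+1}-\log Y_m\succeq(3m^2+m)I.
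\]
Both lower bounds tend to infinity, and therefore so do all the ratios $t_j(k+1)/t_j(k)$.

Now take $\lambda=e^{m^3}$. The matrix $M_k(\lambda)$ belonging to $X_m$ annihilates $e_1$. The one belonging to $Y_m$ is $\tanh(m/2)w_mw_m^*$, which maps $e_1$ to a vector of norm at most $\theta_m$. So $\delta(P_\bullet)=0$, and the method sums a divergent series.
\end{example}

\begin{example}[Loewner gaps are not necessary]
Let
\[
P_0=\begin{bmatrix}1&0\\0&4\end{bmatrix},\qquad P_1=\begin{bmatrix}2&2\\2&8\end{bmatrix},\qquad P_{k+2}=3P_k.
\]
Every increment $P_{k+1}-P_k$ is positive semidefinite of rank one, so $P_{k+1}\succeq qP_k$ fails for every $k$ and every $q>1$. But $P_1$ shares no eigenvector with $P_0$ or $P_2$. So $\delta_0$ and $\delta_1$ are positive continuous functions that tend to $1$ at $0$ and $\infty$. Since $\delta_{k+2}(3\lambda)=\delta_k(\lambda)$, the gap is positive.

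For a strictly increasing example, multiply $P_k$ by $(k+1)/(k+2)$. This changes $M_k(\lambda)$ by $o(1)$ uniformly in $\lambda$, so the gap stays positive. There is still no $q>1$ that works for all large $k$.
\end{example}

\section{An energy inequality}\label{sec:energy}

Throughout this section $\lambda>0$ is fixed. We show that approximate eigenvectors of different exponents cannot cancel unless two consecutive exponents nearly share one.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $v_k\in\mathbb{C}^d$ with $\sum_k\norm{v_k}<\infty$. Put $u_{-1}=0$ and
\[
u_n=\sum_{k\le n}v_k,\qquad g=\sum_kv_k,\qquad U=\sup_n\norm{u_n},\qquad\rho=\sum_k\norm{M_kv_k}.
\]
Then
\begin{equation}\label{eq:energy}
E\coloneqq\sum_k\ip{D_ku_k}{u_k}\le\norm g^2+\sum_k\abs{\ip{M_kv_k}{u_k+u_{k-1}}}\le\norm g^2+2\rho U,
\end{equation}
and for every $n$,
\begin{equation}\label{eq:common}
\max\bigl\{\norm{M_nu_n},\norm{M_{n+1}u_n}\bigr\}\le\rho+\sqrt{2E}\le\rho+\sqrt2\,\norm g+2\sqrt{\rho U}.
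\end{equation}
\end{lemma}
\begin{proof}
Since $M_k$ is Hermitian, $\re\ip{M_kv_k}{u_k+u_{k-1}}=\ip{M_ku_k}{u_k}-\ip{M_ku_{k-1}}{u_{k-1}}$. Summing over $k\le n$,
\[
\sum_{k<n}\ip{D_ku_k}{u_k}=\ip{M_nu_n}{u_n}-\sum_{k\le n}\re\ip{M_kv_k}{u_k+u_{k-1}}.
\]
Letting $n\to\infty$ gives \eqref{eq:energy}. Summation by parts also gives
\[
M_nu_n=\sum_{k\le n}M_kv_k+\sum_{k<n}D_ku_k,\qquad M_{n+1}u_n=\sum_{k\le n}M_kv_k+\sum_{k\le n}D_ku_k.
\]
For a unit vector $y$, the Cauchy--Schwarz inequality and \eqref{eq:basic} yield
\[
\sum_k\abs{\ip{D_ku_k}y}\le E^{1/2}\Bigl(\sum_k\ip{D_ky}y\Bigr)^{1/2}\le\sqrt{2E}.
\]
This proves \eqref{eq:common}.
\end{proof}

To see what the lemma means, suppose $P_kv_k=\lambda v_k$ for all $k$ and $\sum_kv_k=0$. Then \eqref{eq:common} says that every nonzero $u_n$ is an eigenvector of both $P_n$ and $P_{n+1}$. So any linear relation among eigenvectors of many exponents produces a common eigenvector of two neighbors. This is why a condition on consecutive pairs suffices. We need the following stable form.

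\begin{proposition}[Separation of approximate eigenvectors]\label{prop:hautus}
Let $Q_k$ be an orthogonal projection commuting with $P_k$, for each $k$. Whenever $b_k=Q_kb_k$ and $\sum_k\norm{b_k}<\infty$, we have
\begin{equation}\label{eq:hautus}
\Bigl(\sum_k\norm{b_k}^2\Bigr)^{1/2}\le L\biggl(\norm[\Big]{\sum_kV_kb_k}+\Bigl(\sum_k\norm{M_kb_k}^2\Bigr)^{1/2}\biggr)
\end{equation}
in each of the following cases:
\begin{enumerate}[\normalfont(i)]
\item\label{case:loewner} $P_{k+1}\succeq qP_k$ for all $k$, where $q>1$, and $L=10q/(q-1)$;
\item\label{case:gap} $\inf_k\delta_k(\lambda)\ge\delta>0$, $\sum_k\norm{V_kQ_k}^2\le\Omega^2$, and $L=13(1+\Omega)^2/\delta^2$.
\end{enumerate}
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:energy} to $v_k=V_kb_k$. Write $B^2=\sum_k\norm{b_k}^2$ and $R^2=\sum_k\norm{M_kb_k}^2$. Since $b_k=V_kv_k+M_k^2b_k$,
\begin{equation}\label{eq:B}
B\le\Bigl(\sum_k\norm{V_kv_k}^2\Bigr)^{1/2}+R.
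\end{equation}

In case \ref{case:loewner}, put $\sigma_k=\norm{V_ku_k}+\norm{V_ku_{k-1}}$. Lemma~\ref{lem:loewner} gives $(\sum_k\sigma_k^2)^{1/2}\le2\sqrt{E/c}$. Moreover $\abs{\ip{M_kv_k}{u_k+u_{k-1}}}\le\norm{M_kb_k}\sigma_k$. So \eqref{eq:energy} gives $E\le\norm g^2+2R\sqrt{E/c}$, whence $\sqrt E\le\norm g+2R/\sqrt c$. As $\norm{V_kv_k}\le\sigma_k$ and $c<1/2$, \eqref{eq:B} yields
\[
B\le\frac2{\sqrt c}\norm g+\Bigl(\frac4c+1\Bigr)R\le\frac5c(\norm g+R).
\]

In case \ref{case:gap}, $\rho=\sum_k\norm{V_kQ_kM_kb_k}\le\Omega R$. By \eqref{eq:common} and the definition of $\delta_n(\lambda)$,
\[
\delta U\le\rho+\sqrt2\,\norm g+2\sqrt{\rho U}\le\rho+\sqrt2\,\norm g+\frac{2\rho}\delta+\frac{\delta U}2.
\]
Since $\delta\le1$, we get $U\le6\delta^{-2}(\norm g+\Omega R)$. Finally $\norm{V_kv_k}\le2U\norm{V_kQ_k}$, so \eqref{eq:B} gives $B\le2\Omega U+R\le L(\norm g+R)$.
\end{proof}

The constant in case \ref{case:loewner} does not depend on $d$. This is what will give the correct order in Theorem~\ref{thm:sharp}.

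\section{High-indices theorems}\label{sec:high}

We now apply a peak function to the series, which turns its terms into approximate eigenvectors, and average \eqref{eq:hautus} over $\lambda$. The result bounds the quantity
\[
T(\nu)\coloneqq\sum_k\ip{V_k(\nu)a_k}{a_k},\qquad\nu>0,
\]
which measures how much of the series lies near the spectral value $\nu$.

\begin{proposition}[Localization]\label{prop:local}
Let $\lambda_*\ge0$, and let $Q_k$ be the spectral projection of $P_k$ for $[\lambda_*,\infty)$. Suppose \eqref{eq:hautus} holds for all $\lambda>\lambda_*$ with one constant $L\ge1$, and put $N=\lceil8L\rceil$. If $a_\bullet$ is tame and $a_k=Q_ka_k$ for all $k$, then
\[
T(\nu)\le\frac{N^3}2\Bigl(\frac{15^N}5\Bigr)^2\norm f_\infty^2\qquad(\nu>0).
\]
If in addition $f(0^+)$ exists, then $T(\nu)\to0$ as $\nu\to\infty$.
\end{proposition}
\begin{proof}
For $t>0$, define $\theta\in(-\pi/2,\pi/2)$ by $\sin\theta=(1-t)/(1+t)$, so that $\cos\theta=h(t)$. Our peak function is the normalized Fej\'er kernel
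\[
\phi(t)\coloneqq\Bigl(\frac{\sin N\theta}{N\sin\theta}\Bigr)^2=\frac1N\sum_{\abs j<N}\Bigl(1-\frac{\abs j}N\Bigr)\cos2j\theta.
\]
Over $(-\pi/2,\pi/2)$ we have $\int\phi\,d\theta=\pi/N$ and, by Parseval's identity, $\int\phi^2\,d\theta=\pi(2N^2+1)/(3N^3)$. Since $\phi\sin^2\theta\le N^{-2}$ and $N\ge2$, it follows that
\begin{equation}\label{eq:fejer}
\int_{-\pi/2}^{\pi/2}\phi^2\sin^2\theta\,d\theta\le\frac\pi{N^3},\qquad\int_0^{\pi/2}\phi^2\cos^2\theta\,d\theta\ge\frac{\pi(N^2-1)}{3N^3}\ge\frac\pi{4N}.
\end{equation}

The function $\cos2\theta=2\widehat\kappa_1(t)-1$ is the Laplace transform of a measure on $[0,\infty)$ of total variation at most $7$. Products of transforms correspond to convolutions of measures. So, by induction on the recurrence
\[
\cos2(j+1)\theta=2\cos2\theta\cos2j\theta-\cos2(j-1)\theta,
\]
$\cos2j\theta$ is the transform of a measure of total variation at most $15^j$. As $\phi$ is a convex combination of these functions with $0\le j<N$, there is a $\kappa\in L^1(0,\infty)$ with
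\[
\widehat\kappa=h^2\phi,\qquad\widehat\kappa(0)=0,\qquad\norm\kappa_1\le3\cdot15^{N-1}.
\]
We will prove that
\begin{equation}\label{eq:weighted}
T(\nu)\le\frac{N^3}{4\pi}\,J,\qquad\text{where}\quad J\coloneqq\int_0^\infty h(\lambda/\nu)\norm{f_\kappa(\lambda)}^2\,\frac{d\lambda}\lambda.
\end{equation}
Since $\int_0^\infty h(t)\,dt/t=2\pi$, both assertions then follow from Lemma~\ref{lem:transform} and dominated convergence.

Assume first that $\sum_k\norm{a_k}<\infty$, so that $T(\nu)$ is finite. For $\lambda>\lambda_*$ take $b_k=V_k(\lambda)\phi(P_k/\lambda)a_k$. Then $\sum_kV_kb_k=f_\kappa(\lambda)$. Squaring \eqref{eq:hautus} and using $2L^2\le N^2/32$,
\begin{equation}\label{eq:squared}
\sum_k\norm{b_k}^2\le\frac{N^2}{32}\Bigl(\norm{f_\kappa(\lambda)}^2+\sum_k\norm{M_kb_k}^2\Bigr).
\end{equation}
We multiply by $h(\lambda/\nu)$ and integrate over $\lambda>\lambda_*$ with respect to $d\lambda/\lambda$.

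Expand $a_k$ in an orthonormal eigenbasis of $P_k$. Consider a component with eigenvalue $t\ge\lambda_*$ and coefficient $\alpha$; it contributes $\abs\alpha^2h(t/\nu)$ to $T(\nu)$. Write $\lambda=te^y$, and let $\theta$ correspond to $t/\lambda$. Then $\sin\theta=\tanh(y/2)$ and $d\lambda/\lambda=2\,d\theta/\cos\theta$. The component contributes $\abs\alpha^2\phi^2\cos^2\theta$ to $\norm{b_k}^2$ and $\abs\alpha^2\phi^2\cos^2\theta\sin^2\theta$ to $\norm{M_kb_k}^2$. Since the logarithmic derivative of $\sech(y/2)$ is at most $1/2$ in absolute value,
\[
\frac{\cos\theta}2\le e^{-\abs y/2}\le\frac{h(\lambda/\nu)}{h(t/\nu)}\le e^{\abs y/2}\le\frac2{\cos\theta}.
\]
On the left of \eqref{eq:squared} we keep only the range $\lambda>t$, and on the right we integrate over all $\lambda>0$. By \eqref{eq:fejer},
\[
\frac\pi{4N}T(\nu)\le\frac{N^2}{32}\Bigl(J+\frac{4\pi}{N^3}T(\nu)\Bigr)=\frac{N^2}{32}J+\frac\pi{8N}T(\nu),
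\]
which is \eqref{eq:weighted}.

For general tame $a_\bullet$, apply this to the terms $e^{-\varepsilon P_k}a_k$, which replaces $f(x)$ by $f(x+\varepsilon)$. Let $\varepsilon\to0$, using monotone convergence on the left of \eqref{eq:weighted} and dominated convergence on the right.
\end{proof}

\subsection{The characterization}

The definition in \cite{WLL} asks only that the largest eigenvalue of $P_k$ be unbounded. We keep this generality, so the proof must first dispose of any bounded eigenvalues.

\begin{theorem}[High-indices theorem for matrix Abelian means]\label{thm:main}
For an exponent sequence $P_\bullet$, the following are equivalent:
\begin{enumerate}[\normalfont(i)]
\item\label{it:gap} $\delta(P_\bullet)>0$;
\item\label{it:same} every series that is $(\mathsf A,P_\bullet)$-summable to $S$ converges to $S$;
\item\label{it:bounded} every $(\mathsf A,P_\bullet)$-summable series with bounded partial sums converges.
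\end{enumerate}
In particular they hold if $P_{k+1}\succeq qP_k$ for some $q>1$ and all large $k$.
\end{theorem}
\begin{proof}
Clearly \ref{it:same} implies \ref{it:bounded}, and \ref{it:bounded} implies \ref{it:gap} by Proposition~\ref{prop:converse}. The last sentence follows from Lemma~\ref{lem:loewner}. It remains to deduce \ref{it:same} from \ref{it:gap}.

Choose $\delta,\lambda_*>0$ with $\delta_k(\lambda)\ge\delta$ for all $k$ and all $\lambda\ge\lambda_*$. Let $Q_k$ be the spectral projection of $P_k$ for $[\lambda_*,\infty)$. By Lemma~\ref{lem:lacunary}, once $t_j(k)$ reaches $\lambda_*$, it grows by a factor of at least $1+2\delta^2$ at every step. So there is an $r$ with $0\le r<d$ such that $t_j(k)<\lambda_*$ for all $k$ when $j\le r$, and $t_j(k)\to\infty$ when $j>r$. Since $h(t)\le2\min\{t,1/t\}^{1/2}$, this geometric growth also gives
\begin{equation}\label{eq:count}
\sum_k\norm{e^{-P_kx}Q_k}<\infty\quad(x>0),\qquad\Gamma\coloneqq\sup_{\lambda>0}\sum_k\norm{V_k(\lambda)Q_k}<\infty.
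\end{equation}
Let $f(x)=\sum_ke^{-P_kx}a_k$ converge for $x>0$, with $f(0^+)=s$. We must show that $s_n\to s$.

\emph{Step 1: the bounded part of the spectrum.} The terms $e^{-P_kx}a_k$ are bounded for each $x>0$. By \eqref{eq:count}, $\sum_ke^{-2P_kx}Q_ka_k$ therefore converges absolutely for each $x>0$. Subtracting, we see that $\sum_kz_k$ converges, where $z_k=e^{-P_k}(I-Q_k)a_k$.

For $0\le x\le1$, define $H_x$ on $[-1,1]$ by $H_x(z)=\exp\bigl((1-x)(1+z)/(1-z)\bigr)$ for $z\le(\lambda_*-1)/(\lambda_*+1)$, and continue it as a constant. Then
\[
e^{-P_kx}(I-Q_k)a_k=H_x(M_k(1))z_k.
\]
The functions $H_x$ are uniformly bounded and have a common Lipschitz constant $C$. For Hermitian $X,Y$ with spectra in $[-1,1]$, we have $\norm{H_x(X)-H_x(Y)}_{\mathsf F}\le C\norm{X-Y}_{\mathsf F}$, as one sees by taking matrix entries between eigenvectors of $X$ and of $Y$. By \eqref{eq:basic},
\[
\sum_k\norm{H_x(M_{k+1}(1))-H_x(M_k(1))}\le C\sum_k\tr D_k(1)\le2Cd.
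\]
Summation by parts now shows that $\sum_ke^{-P_kx}(I-Q_k)a_k$ converges uniformly for $x\in[0,1]$. So $\sum_k(I-Q_k)a_k$ converges, and its sum is its Abelian mean. After subtracting this series, we may assume that $a_k=Q_ka_k$ for all $k$. Then $a_\bullet$ is tame.

\emph{Step 2: the unbounded part.} Proposition~\ref{prop:hautus}\ref{case:gap} applies for all $\lambda\ge\lambda_*$ with $\Omega^2=\Gamma$. By Proposition~\ref{prop:local}, $T(\lambda)$ is finite and tends to $0$ as $\lambda\to\infty$. By the Cauchy--Schwarz inequality,
\[
\sum_k\norm{V_k(\lambda)a_k}\le\sum_k\norm{V_k^{1/2}Q_k}\,\norm{V_k^{1/2}a_k}\le\sqrt{\Gamma\,T(\lambda)}.
\]
Let $v$ be a unit eigenvector of $P_n$ with eigenvalue $t$, and put $\lambda=\max\{t,t_{r+1}(n)\}$. Take the inner product of \eqref{eq:tauber} with $v$. We claim that the $k$th term has absolute value at most $\frac12\norm{V_ka_k}$. For $k\le n$ this holds because $\ip{P_kv}v\le t\le\lambda$. For $k>n$ and $\lambda=t$ it holds by \eqref{eq:test}. For $k>n$ and $\lambda=t_{r+1}(n)$ it holds because $a_k$ is a combination of eigenvectors of $P_k$ with eigenvalues at least $t_{r+1}(k)\ge\lambda$. Hence
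\[
\abs{\ip{s_n-s}v}\le\norm{\Phi(\lambda)-s}+\tfrac12\sqrt{\Gamma\,T(\lambda)}.
\]
As $n\to\infty$ we have $\lambda\ge t_{r+1}(n)\to\infty$, so the right-hand side tends to $0$ uniformly in $v$. Letting $v$ run through an orthonormal eigenbasis of $P_n$ gives $s_n\to s$.
\end{proof}

\subsection{The best constant}

For $q>1$, let $K(d,q)$ be the least constant such that
\[
\sup_n\,\norm[\Big]{\sum_{k\le n}A_k}\le K(d,q)\sup_{x>0}\norm{F(x)}
\]
whenever $P_\bullet$ is an exponent sequence in $\mathbb{C}^{d\times d}$ with $P_{k+1}\succeq qP_k$ for all $k$, and $F(x)$ converges for all $x>0$.

\begin{theorem}[Growth of the high-indices constant]\label{thm:sharp}
For all $d\ge1$ and $q>1$,
\[
4^{\lfloor1/(2q-2)\rfloor}\sqrt d\le K(d,q)\le e^{250q/(q-1)}\sqrt d.
\]
\end{theorem}
\begin{proof}
We start with the upper bound. Assume that $F$ is bounded, and let $a_k=A_k^*y$ with $\norm y=1$. Since $t_1(k)\ge q^kt_1(0)$, the sums $\sum_k\norm{e^{-P_kx}}$ and $\sum_k\norm{V_k(\lambda)}$ are finite. As in Step~1 above, the first of these shows that $a_\bullet$ is tame. By Proposition~\ref{prop:hautus}\ref{case:loewner}, Proposition~\ref{prop:local} applies with $\lambda_*=0$ and $N=\lceil80q/(q-1)\rceil$. In particular $T(\lambda)<\infty$, and so $\sum_k\norm{V_ka_k}<\infty$.

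Let $P_nv=\lambda v$ with $\norm v=1$. By Lemma~\ref{lem:tauber} and $\norm{V_ka_k}^2\le\ip{V_ka_k}{a_k}$,
\[
\abs{\ip{s_n}v}\le\norm f_\infty+\frac12\sum_kq^{-\abs{k-n}/2}\norm{V_ka_k}\le\norm f_\infty+\frac12\Bigl(\frac{q+1}{q-1}\,T(\lambda)\Bigr)^{1/2}.
\]
We have $(q+1)/(q-1)\le N/40$ and $81\le N\le81q/(q-1)$. Therefore
\[
\abs{\ip{s_n}v}\le\Bigl(1+\frac{N^2\,15^N}{80}\Bigr)\norm f_\infty\le20^N\norm f_\infty\le e^{250q/(q-1)}\norm f_\infty.
\]
Summing squares over an orthonormal eigenbasis of $P_n$, and taking the supremum over $y$, gives the upper bound.

For the lower bound, put $m=\lfloor1/(2q-2)\rfloor$. If $m\ge1$, let $\xi(x)=\bigl(4e^{-x}(1-e^{-x})\bigr)^m$, whose exponents $m,m+1,\dots,2m$ have consecutive ratios at least $1+1/(2m)\ge q$. If $m=0$, let $\xi(x)=e^{-x}-e^{-qx}$. In both cases, extending the exponents geometrically and padding with zero coefficients, we can write
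\[
\xi(x)=\sum_k\alpha_ke^{-p_kx},\qquad p_{k+1}\ge qp_k,\qquad\alpha_0=4^m.
\]
Moreover $0\le\xi\le1$, and $\xi$ tends to $0$ at both $0$ and $\infty$. For $\Lambda>1$ take
\[
P_k=p_k\diag(\Lambda,\Lambda^2,\dots,\Lambda^d),\qquad A_k=\alpha_ke_1(1,1,\dots,1).
\]
Then $\norm{A_0}=4^m\sqrt d$ and $\norm{F(x)}^2=\sum_{j=1}^d\xi(\Lambda^jx)^2$. Given $\eta>0$, once $\Lambda$ is large, at most one of these $d$ terms exceeds $\eta$ at any $x$. So $\limsup_{\Lambda\to\infty}\sup_x\norm{F(x)}\le1$, which gives the lower bound.
\end{proof}

The proof shows where the factor $\sqrt d$ enters. The component of a partial sum along any one eigenvector of $P_n$ obeys a bound independent of $d$. The dimension appears only when these $d$ components are put together.

\section{Littlewood's theorem}\label{sec:littlewood}

The energy inequality does not itself need a gap. Here we use it at the other extreme, where the exponents may be crowded but the terms are small.

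\begin{theorem}[Littlewood's theorem for matrix Abelian means]\label{thm:littlewood}
Let $P_\bullet$ be an exponent sequence with $t_1(k)\to\infty$. Suppose $P_{k-1}\preceq(1-\gamma_k)P_k$ for $k\ge1$, where $0\le\gamma_k<1$ and $\gamma_k\to0$. If $\norm{A_k}=O(\gamma_k)$ and $\sum_kA_k$ is $(\mathsf A,P_\bullet)$-summable to $S$, then it converges to $S$.
\end{theorem}
\begin{proof}
Pass to vectors with $f(0^+)=s$, and scale so that $\norm{a_k}\le\gamma_k$ for large $k$. For a continuous $\psi:\mathbb{R}\to\mathbb{R}$ with $\psi(y)=O(e^{-\abs y/2})$, write $\psi[k,\mu]\coloneqq\psi(\log P_k-\mu I)$. Then $\sum_k\norm{\psi[k,\mu]a_k}$ is finite, and
\begin{equation}\label{eq:riemann}
\limsup_{\mu\to\infty}\sum_k\norm{\psi[k,\mu]a_k}\le d\norm\psi_1.
\end{equation}
Indeed, for each $j$ the intervals $(\log t_j(k)-\gamma_k,\log t_j(k)]$ are disjoint. So the terms with $\norm{a_k}\le\gamma_k\le\eta$ contribute at most $d\int\sup_{\abs{z-y}\le\eta}\abs{\psi(z)}\,dy$, which tends to $d\norm\psi_1$ as $\eta\to0$. The finitely many other terms tend to $0$ as $\mu\to\infty$. Taking $\psi(y)=\sech(y/2)$ shows that $\sum_k\norm{V_k(\lambda)a_k}<\infty$ for every $\lambda$. In particular $a_\bullet$ is tame.

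Let $\omega_N$ be the multiple of $\sech^{2N}(y/2)$ with integral $1$. These functions form an approximate identity, so $\eta_N\coloneqq\int\abs{\tanh(y/2)}\omega_N(y)\,dy\to0$ as $N\to\infty$. Apply Lemma~\ref{lem:energy} with $\lambda=e^\mu$ and $v_k=\omega_N[k,\mu]a_k$, and denote the partial sums by $u_n(\mu)$. As $h^{2N}$ is the Laplace transform of a convolution power of $\kappa_1$, Lemma~\ref{lem:transform} gives $g\to0$ as $\mu\to\infty$. By \eqref{eq:riemann}, $\limsup U\le d$ and $\limsup\rho\le d\eta_N$. So \eqref{eq:common} gives
\[
\limsup_{\mu\to\infty}\,\sup_n\norm{M_n(e^\mu)u_n(\mu)}\le\varepsilon_N\coloneqq d\eta_N+2d\sqrt{\eta_N}.
\]

Now let $\psi$ be continuous with compact support. Then
\[
\sum_{k\le n}(\psi*\omega_N)[k,\mu]a_k=\int\psi(y)u_n(\mu+y)\,dy.
\]
For $\eta>0$, the set of $y$ such that $\mu+y$ is within $\eta$ of some $\log t_j(n)$ has measure at most $2d\eta$. Off this set, $\norm{M_n(e^{\mu+y})^{-1}}\le\coth(\eta/2)$. Applying \eqref{eq:riemann} to $\psi-\psi*\omega_N$, we obtain
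\[
\limsup_{\mu\to\infty}\,\sup_n\,\norm[\Big]{\sum_{k\le n}\psi[k,\mu]a_k}\le d\norm{\psi-\psi*\omega_N}_1+\varepsilon_N\coth(\eta/2)\norm\psi_1+2d^2\eta\norm\psi_\infty.
\]
Letting $N\to\infty$ and then $\eta\to0$ shows that the left-hand side is $0$. By subtraction, the same holds for the sums over $k>n$.

Finally, let $P_nv=e^\mu v$ with $\norm v=1$; note that $\mu\to\infty$ as $n\to\infty$. Choose a continuous, compactly supported $\chi$ with $0\le\chi\le1$ and $\chi=1$ on $[-Y,Y]$. In \eqref{eq:tauber} with $\lambda=e^\mu$, split $a_k$ into $\chi[k,\mu]a_k$ and $(I-\chi[k,\mu])a_k$. The contribution of the first parts tends to $0$ by the previous paragraph. For the second parts we use \eqref{eq:test} with $q=1$, followed by \eqref{eq:riemann}. This gives
\[
\limsup_{n\to\infty}\,\abs{\ip{s_n-\Phi(e^\mu)}v}\le\frac d2\int_{\abs y>Y}\sech(y/2)\,dy
\]
for every choice of the eigenvectors $v$. Since $Y$ is arbitrary and $\Phi(e^\mu)\to s$, we conclude that $s_n\to s$.
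\end{proof}

\section{Conclusion}\label{sec:conclusion}

Whether a matrix Abelian method sums any divergent series is decided by its consecutive pairs of exponents, just as for scalars. What changes is the meaning of a gap, which now concerns eigenvectors as well as eigenvalues. We mention two questions that our arguments leave open.

The first is quantitative. Theorem~\ref{thm:sharp} assumes a Loewner gap. If we assume only that $\delta_k(\lambda)\ge\delta$ for all $k$ and $\lambda$, the constant in Proposition~\ref{prop:hautus}\ref{case:gap} grows with $d$, and it enters Proposition~\ref{prop:local} through an exponential. We do not know whether the best constant is then polynomial in $d$ for fixed $\delta$.

The second is whether Theorems~\ref{thm:main} and \ref{thm:littlewood} have a common generalization. A natural Tauberian condition would be that $(A_{n+1}+\dots+A_m)v\to0$ whenever the unit vector $v$ is asymptotically a common eigenvector of $P_n$ and $P_m$ for the same eigenvalue $\lambda\to\infty$. For $d=1$ this is a slow oscillation condition. For $d>1$ the obstacle is the last sum in \eqref{eq:energy}, which we can control only through a gap or through the size of the terms.

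\end{document}
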